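# Specifying Credal Sets With Copies of a Single Imprecise Fact

Claude

*Autonomous unpublished manuscript*

## Abstract

Mauá and Cozman showed that acyclic probabilistic logic programs specify every finitely generated credal set, provided that they may contain a vacuous choice. We replace that choice by independent copies of an arbitrary interval-valued fact $[a,b]$ with $a<b$, keeping precise annotated disjunctions freely available. For each interval we characterize the credal sets that acyclic programs specify. The only obstacle is the pattern of zero probabilities, so any interval, however narrow, yields every finitely generated set of strictly positive distributions. We then count the copies needed to obtain a set as the convex hull of the distributions of a program. For every attainable set with $m\ge2$ vertices the minimum is $\Theta(\log m+D)$, where $D$ is a log-likelihood ratio of the set and the constants depend only on the interval. Among sets whose $D$ is at most a fixed positive constant, the worst case is $(1+o(1))(\log m)/C$, where $C$ is the Shannon capacity of the interval viewed as a binary channel.

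**Keywords:** probabilistic logic programming, credal sets, comparison of experiments, channel capacity.

## 1. Introduction

Probabilistic answer set programs describe uncertain situations through random choices and logical rules [6]. The probabilities of the choices may themselves be given by intervals [4]. Mauá and Cozman [10, Theorem 2] proved that this extension reaches every finitely generated credal set, even with acyclic and positive programs. As in the transformation of Cano, Cano and Moral [5], their construction selects a vertex of the set by a *vacuous* choice, and then samples from that vertex.

A vacuous choice is the strongest form of imprecision, and it is easily weakened to any interval. It is less obvious that imprecision can also be strengthened. Consider the program:

```
[1/3,2/3]::c1.  [1/3,2/3]::c2.  [1/3,2/3]::c3.
maj :- c1, c2.  maj :- c1, c3.  maj :- c2, c3.
119/130::keep.
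e :- maj, keep.
e :- not maj, not keep.
```

The probability of `maj` ranges over $[7/27,20/27]$. That of `e` ranges over exactly $[0.3,0.7]$, which is wider than any interval in the program. Which credal sets can be obtained from one fixed interval, and how many copies of it does each require?

We answer the first question exactly, and the second up to constant factors, for every interval. The table below concerns acyclic programs and a finitely generated credal set $K$ with $m\ge2$ vertices. The quantity $D(K)$ is the largest log-likelihood ratio between members of $K$, and $D_0(K)$ is a one-sided version of it.

| Interval | Sets that can be specified | Least number of copies |
|---|---|---|
| $[0,1]$ | all | $\lceil\log_2m\rceil$ |
| $[0,b]$ or $[a,1]$, not vacuous | those with a least support | $\Theta(\log m+D_0(K))$ |
| $0<a<b<1$ | those with a common support | $\Theta(\log m+D(K))$ |

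The first row is the theorem of Mauá and Cozman, combined with the binary encoding in their Section 4.2. To our knowledge, the other two rows are new (Theorems 3 and 6). The counts hold for each individual $K$, when a program is identified with the convex hull of its distributions.

We also find the leading constant. For any fixed positive bound on $D(K)$, the worst case takes $(1+o(1))(\log m)/C$ copies, where $C$ is the capacity of the channel that outputs 1 with probability $a$ or $b$ (Corollary 10). For $[1/3,2/3]$ this is about $12.2\log_2m$. Thus a credal set can be specified with no error at the rate at which messages can be sent with small error.

Later work on imprecise logic programs has dealt with inference [1] and with belief functions [2]. In functional programming, Liell-Cock and Staton [9] take the vacuous coin as a primitive and derive intervals from it; we go in the opposite direction.

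The closest mathematical precedent lies in the comparison of experiments [3, 11]. Farooq et al. [7, Lemma 12] show that enough repetitions of $m$ distinct distributions with a common support can be mapped, by one stochastic matrix, onto any $m$ distributions with a common support. They estimate which distribution was used and then invert the matrix of estimation errors. We borrow that plan. Signed post-processing of a similar kind is also used to simulate quantum channels [14].

The plan alone does not suffice here. Each copy of a fact takes its probability separately, so exponentially many other product distributions must also land inside $K$, and inversion may push them out. Our main technical step is a correction that keeps all of them inside, at the price of a factor in the estimation error that is linear in the number of copies.

## 2. Background

We fix notation for credal sets and programs, and state the two coding theorems that we use. All sample spaces are finite, and $\log$ is the natural logarithm.

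### 2.1. Credal Sets

Write $\Delta(\Omega)$ for the set of distributions on $\Omega$. A *finitely generated credal set* is the convex hull of a nonempty finite subset of $\Delta(\Omega)$. Throughout, $K$ is such a set and $v_1,\dots,v_m$ are its vertices.

We say that $K$ has a *common support* if all its members have the same support. It has a *least support* if the support of some member is contained in the support of every member. These properties have quantitative versions:

$$D(K)=\min\{D\ge0: q\ge e^{-D}p\text{ for all }p,q\in K\},$$

$$D_0(K)=\min\{D\ge0:\text{some }p_0\in K\text{ satisfies }q\ge e^{-D}p_0\text{ for all }q\in K\}.$$

Inequalities between distributions are pointwise, and $\min\emptyset=\infty$. Clearly $D_0(K)\le D(K)$. It suffices to test the inequalities at vertices. Hence $D(K)$ is finite iff $K$ has a common support, and $D_0(K)$ is finite iff $K$ has a least support.

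### 2.2. Probabilistic Logic Programs

We use propositional programs under the extended credal semantics of [10]. An annotated disjunction selects one of its head atoms at random, independently of all other annotated disjunctions. When the rules are normal and acyclic, the selections determine a unique stable model.

A *source* is a finitely generated credal set $M\subseteq\Delta(Y)$ with at least two vertices. We denote its vertices by $W_u$, $u\in X$. A *copy* of $M$ is an annotated disjunction with fresh head atoms, one for each element of $Y$, whose vector of probabilities ranges over $M$. Different copies range separately.

The main example is a fact with interval $I=[a,b]$, where we always assume $a<b$. We identify $I$ with the source given by $X=Y=\{0,1\}$, $W_0(1)=a$ and $W_1(1)=b$. We write the fact with two heads, so that both truth values are available without negation. Call $I$ *vacuous* if $I=[0,1]$, *interior* if $0<a<b<1$, and *one-sided* otherwise. Exchanging the heads turns $[a,b]$ into $[1-b,1-a]$, so a one-sided interval may be taken to be $[0,b]$ with $0<b<1$.

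An *$M$-program* consists of copies of $M$, precise annotated disjunctions and acyclic normal rules. It has outcome atoms $o_\omega$, $\omega\in\Omega$, exactly one of which holds in each stable model. Fixing a member of $M$ for each copy gives a distribution on $\Omega$, and the set of these distributions is the *range* of the program. The program *specifies* the convex hull of its range, which has the same lower probabilities and expectations as the range.

Let $\kappa_M(K)$ be the least number of copies of $M$ in an $M$-program that specifies $K$.

### 2.3. Channel Coding

A source can be read as a channel that, on input $u\in X$, draws an output from $W_u$. Its *capacity* $C(M)$ is the largest mutual information between input and output. It is positive, and it is continuous in the vectors $W_u$. For $x\in X^k$, let $\mathbb E_x$ denote expectation over $y\in Y^k$ drawn from $W_{x_1}\otimes\dots\otimes W_{x_k}$.

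A *$(k,m,\varepsilon)$-code* consists of codewords $x^1,\dots,x^m\in X^k$ and a decoder $\varphi_1,\dots,\varphi_m:Y^k\to[0,1]$ such that $\sum_j\varphi_j=1$ and $\mathbb E_{x^j}\varphi_j\ge1-\varepsilon$ for all $j$. If $\varepsilon<1/2$, the codewords are distinct. We use the coding theorem and Wolfowitz's strong converse in the following forms [8, Sections 5.6 and 5.8].

**(C1)** If $0<R<C(M)$, there are $E>0$ and $k_0$ such that a $(k,m,e^{-Ek})$-code exists whenever $k\ge k_0$ and $m\le e^{Rk}$.

**(C2)** If $R>C(M)$ and $\varepsilon<1$, there is $k_0$ such that no $(k,m,\varepsilon)$-code exists with $k\ge k_0$ and $m\ge e^{Rk}$.

Statement (C2) covers our randomized decoders because it holds for the average error, which a deterministic decoder minimizes.

## 3. Specifying Credal Sets With a Fixed Interval

We first remove the syntax from the problem. A *kernel* is a map $g:Y^k\to\Delta(\Omega)$.

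**Lemma 1** *The ranges of $M$-programs with $k$ copies are exactly the sets*

$$\Big\{\sum_{y\in Y^k}g(y)\prod_{t=1}^kq_t(y_t)\;:\;q_1,\dots,q_k\in M\Big\},$$

*where $g$ is a kernel, and positive programs suffice to obtain them. The program specifies $K$ iff*

$$\mathbb E_xg\in K\text{ for all }x\in X^k,\quad\text{and each }v_j\text{ equals }\mathbb E_xg\text{ for some }x\in X^k.\tag{1}$$

**Proof** Given a program, let $g(y)$ be the distribution of the outcome when the copies select $y$. Conversely, given $g$, let $c_{t,z}$, $z\in Y$, be the heads of the $t$th copy. For each $y$, write a precise annotated disjunction that selects a fresh atom $s_{y,\omega}$ with probability $g(y)(\omega)$, and add the rules

$$o_\omega\ \texttt{:-}\ c_{1,y_1},\dots,c_{k,y_k},s_{y,\omega}.$$

This program is acyclic and positive, and has the stated range. The outcome distribution is affine in each $q_t$. So the convex hull of the range is that of the points $\mathbb E_xg$, which gives (1). ■

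Three quantities limit what a program can do.

**Lemma 2** *If an $M$-program with $k\ge1$ copies specifies $K$, then*

$$m\le|X|^k,\qquad D(K)\le kD(M),\qquad D_0(K)\le kD_0(M).$$

**Proof** The first inequality follows from (1). For the others, note that $q_t\ge e^{-D}p_t$ for all $t$ implies $\bigotimes_tq_t\ge e^{-kD}\bigotimes_tp_t$. Such inequalities are preserved by applying a kernel and by taking mixtures. For $D$, let the $p_t$ be arbitrary members of $M$. For $D_0$, let each $p_t$ be a member that attains $D_0(M)$. ■

The same argument applies when the copies come from different sources, with sums in place of multiples. Every non-vacuous fact has finite $D_0$. Hence an acyclic program whose imprecise constructs are non-vacuous facts can only specify a set with a least support. For example, the credal set of

```
[0,1/2]::red; [0,1/2]::green; [0,1/2]::blue.
```

has no least support. Every acyclic translation of it into facts therefore needs a vacuous one. There are no other obstacles:

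**Theorem 3** *Let $I=[a,b]$ with $a<b$. The credal sets specified by $I$-programs are exactly:*

1. *all finitely generated credal sets, if $I$ is vacuous;*
2. *the finitely generated credal sets with a least support, if $I$ is one-sided;*
3. *the finitely generated credal sets with a common support, if $I$ is interior.*

*Moreover, each of these sets is the range of an acyclic and positive $I$-program, without taking a convex hull.*

**Proof** Necessity follows from Lemmas 1 and 2. For sufficiency, choose $p_\emptyset\in K$, with least support if $I$ is not vacuous. For nonempty $T\subseteq\{1,\dots,m\}$, let $p_T$ be the average of the $v_j$ with $j\in T$. Define a multi-affine map on $\mathbb R^m$ by

$$P(z)=\sum_Tp_T\prod_{j\in T}z_j\prod_{j\notin T}(1-z_j).$$

We claim that $P([0,1]^m)=K$. The image lies in $K$ by convexity. For the other inclusion, take a probability vector $\theta$ on $\{1,\dots,m\}$ and set $z=\theta/\max_j\theta_j$. The coefficient of $p_\emptyset$ then vanishes. Expanding the averages gives $P(z)=\sum_j\lambda_j(\theta)v_j$, where $\lambda(\theta)$ is a probability vector and $\lambda_j(\theta)=0$ whenever $\theta_j=0$. So $\lambda$ is a continuous self-map of a simplex that maps each face into itself. Such a map is onto, by a standard consequence of Brouwer's theorem. This proves the claim.

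Next we amplify by voting, as in von Neumann's construction of reliable circuits [12]. Take $m$ blocks of $N$ copies each, and say that a block *fires* if more than $N(a+b)/2$ of its facts are true. The probability of firing is continuous and nondecreasing in the probability of each fact, so it ranges over an interval $[\alpha,\beta]$. As $N$ grows, $\alpha\to0$ and $\beta\to1$. Also, $\alpha=0$ if $a=0$, and $\beta=1$ if $b=1$.

Let $T$ be the set of blocks that fire under $y$, let $\mathbf 1_T$ be its indicator vector, and put

$$g(y)=P\Big(\frac{\mathbf 1_T-\alpha\mathbf 1}{\beta-\alpha}\Big).$$

Suppose that the blocks fire with probabilities $z'\in[\alpha,\beta]^m$. By independence and multi-affinity, the expectation of $g$ is $P((z'-\alpha\mathbf 1)/(\beta-\alpha))$. These expectations fill exactly $K$.

It remains to check that $g$ is a kernel. If $I$ is vacuous, then $g(y)=p_T$. Otherwise $g(y)$ is an affine combination of the distributions $p_S$, and it tends to $p_T$ as $N$ grows. If $I=[0,b]$, only sets $S\subseteq T$ occur in the combination, and for these the support of $p_S$ lies in that of $p_T$. If $I$ is interior, all $p_S$ have the same support. In both cases $g(y)$ vanishes outside the support of $p_T$, and is positive on it for large $N$. As there are finitely many sets $T$, one $N$ works for all. Lemma 1 completes the proof. ■

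## 4. Specifying Credal Sets With Few Facts

The last construction spends a block of facts on every vertex. We now address the vertices by the words of an error-correcting code.

### 4.1. Interior Intervals

A first attempt is to decode $y$ and sample from the decoded vertex. This keeps every $\mathbb E_xg$ in $K$, but decoding errors make it miss the vertices. We repair it with functions whose expectation is positive at one codeword and nonpositive at *every* other input.

The argument works for any source such that $W_u(z)\ge\mu>0$ for all $u$ and $z$. Each vertex of a polytope is exposed by an affine function. So for each $u\in X$ there is $f_u:Y\to\mathbb R$ whose expectation is $0$ under $W_u$ and at least $1$ under every other vertex. Let $F=\max_{u,z}|f_u(z)|$, so that $F\ge1$. For an interior interval one may take $f_0(z)=(z-a)/(b-a)$ and $f_1(z)=(b-z)/(b-a)$.

**Lemma 4** *Let $M$, $\mu$ and $F$ be as above, and let $K$ have a common support. If there is a $(k,m,\varepsilon)$-code with*

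$$\varepsilon\le\frac{\mu\,e^{-D(K)}}{4Fk},$$

*then $\kappa_M(K)\le k$.*

**Proof** Put $L=kF/\mu$. Then $L\ge1$ and $4\varepsilon L\le e^{-D(K)}\le1$. In particular $\varepsilon\le1/4$, and the codewords are distinct. Write $\pi_i(x)=\mathbb E_x\varphi_i$.

*The correction functions.* Let $\varphi_{i,t}(y)$ be the sum of $\varphi_i(y')$ over the $|Y|$ words $y'$ that agree with $y$ outside position $t$. This function does not depend on $y_t$, and

$$\mathbb E_x\varphi_{i,t}=\sum_y\varphi_i(y)\prod_{t'\ne t}W_{x_{t'}}(y_{t'})\in\big[\pi_i(x),\ \pi_i(x)/\mu\big].$$

Define

$$\psi_i(y)=\varphi_i(y)-\sum_{t=1}^kf_{x^i_t}(y_t)\,\varphi_{i,t}(y),\qquad h_i(x)=\mathbb E_x\psi_i.$$

The two factors of each summand are independent. The expectation of the first is $0$ if $x_t=x^i_t$, and lies in $[1,F]$ otherwise. Therefore

$$h_i(x^i)=\pi_i(x^i),\qquad -L\pi_i(x)\le h_i(x)\le0\quad\text{for }x\ne x^i.\tag{2}$$

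Since $\sum_i\varphi_{i,t}=|Y|\le1/\mu$, we also have

$$\sum_i|\psi_i(y)|\le1+kF|Y|\le2L.\tag{3}$$

*The corrected decoder.* Let $\mathcal R$ be the compact convex set of arrays $r=(r_{ij})_{i\ne j}$ with nonnegative entries whose row sums $r_i=\sum_{j\ne i}r_{ij}$ are at most $2\varepsilon$. For $r\in\mathcal R$, put

$$G_j=\varphi_j+r_j\psi_j-\sum_{i\ne j}r_{ij}\psi_i.\tag{4}$$

Then $\sum_jG_j=1$. By (2),

$$\pi_j(x)+r_jh_j(x)\ge(1-2\varepsilon L)\pi_j(x)\ge0\quad\text{for }x\ne x^j.\tag{5}$$

If $x$ is not a codeword, every $h_i(x)$ is nonpositive, and hence $\mathbb E_xG_j\ge0$ for all $j$.

We now choose $r$ to obtain the right values at the codewords. For $l\ne j$, let

$$\Phi(r)_{lj}=\frac1{\pi_l(x^l)}\Big(\pi_j(x^l)+r_jh_j(x^l)-\sum_{i\notin\{j,l\}}r_{ij}h_i(x^l)\Big),$$

so that

$$\mathbb E_{x^l}G_j=\pi_l(x^l)\big(\Phi(r)_{lj}-r_{lj}\big).$$

The entries of $\Phi(r)$ are nonnegative by (2) and (5). Using (2) and $\sum_{i\ne l}\pi_i(x^l)\le\varepsilon$, we bound the row sums by

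$$\sum_{j\ne l}\Phi(r)_{lj}\le\frac{\varepsilon+\sum_{i\ne l}r_iL\pi_i(x^l)}{1-\varepsilon}\le\frac{\varepsilon(1+2\varepsilon L)}{1-\varepsilon}\le2\varepsilon.$$

Thus the affine map $\Phi$ sends $\mathcal R$ into itself, and so it has a fixed point. Take $r$ to be one. Then $\mathbb E_{x^l}G_j=0$ for $j\ne l$, and consequently $\mathbb E_{x^l}G_l=1$.

*The kernel.* Put $g(y)=\sum_jG_j(y)v_j$. We have shown that every $\mathbb E_xg$ is a convex combination of the $v_j$, and that $\mathbb E_{x^l}g=v_l$. So (1) holds. The entries of $g(y)$ sum to one, and it remains to show that they are nonnegative. By (3) and (4),

$$\sum_j|G_j(y)-\varphi_j(y)|\le2\sum_ir_i|\psi_i(y)|\le8\varepsilon L.$$

The differences $G_j(y)-\varphi_j(y)$ sum to zero, so the negative ones have total size at most $4\varepsilon L\le e^{-D(K)}$. Hence, for every $\omega$,

$$g(y)(\omega)\ge\min_jv_j(\omega)-e^{-D(K)}\max_jv_j(\omega)\ge0.$$

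Lemma 1 now gives the program. ■

### 4.2. One-Sided Intervals

If the vertices of $K$ have different supports, even a small negative weight on one of them may produce a negative probability. We therefore allow a negative weight only on a member with least support. The decoder names a codeword only when all others are impossible, as in coding with erasures and no undetected errors [13].

**Lemma 5** *Let $I=[0,b]$ with $0<b<1$, and let $K$ have a least support. If there is a $(k,\,2(k+1)m,\,\varepsilon)$-code with*

$$\varepsilon\le\frac{b\,e^{-D_0(K)}}{32k},$$

*then $\kappa_I(K)\le k$.*

**Proof** Put $\delta=e^{-D_0(K)}$ and $s=b\delta/(8k)$, so that $4\varepsilon\le s$. Choose $p_0\in K$ with $v_j\ge\delta p_0$ for all $j$. Identify binary words with subsets of $\{1,\dots,k\}$. On input $x$, the output $y$ is a subset of $x$ that keeps each element independently with probability $b$.

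*The code.* Some $2m$ codewords have the same size $n$. Call $y$ *ambiguous* if it is contained in $N\ge2$ of them. These $N$ codewords all give $y$ the same probability $\rho$. So $y$ contributes at least $(N-1)\rho\ge N\rho/2$ to the sum of their error probabilities. It follows that the probabilities of ambiguity under the $2m$ codewords sum to at most $4m\varepsilon$. Keep $m$ codewords $x^1,\dots,x^m$ for which that probability is at most $4\varepsilon$.

Let $\chi_j(y)=1$ if $x^j$ is the only one of these $m$ codewords that contains $y$, and $\chi_j(y)=0$ otherwise. Then $\sum_j\chi_j\le1$ and $\mathbb E_{x^j}\chi_j\ge1-s$.

*The corrected decoder.* Define

$$H_j(y)=\chi_j(y)\Big(1-\frac{s|y|}b\Big)-2s\sum_{t\in x^j}\Big(1-\frac{y_t}b\Big)\chi_j(y\setminus\{t\}).$$

For $t\in x^j$ we have $\chi_j(y\setminus\{t\})\le\chi_j(y)$. So $H_j$ vanishes wherever $\chi_j$ does. Elsewhere,

$$0<1-3sk/b\le H_j(y)\le1+2sk/b=1+\delta/4.\tag{6}$$

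The factor $1-y_t/b$ is independent of $y\setminus\{t\}$, and its expectation is zero if $t\in x$. If $t\notin x$, then almost surely this factor equals $1$ and $y\setminus\{t\}=y$. Hence

$$\mathbb E_xH_j=\mathbb E_x\Big[\chi_j(y)\Big(1-\frac{s|y|}b-2s\,|x^j\setminus x|\Big)\Big].\tag{7}$$

Put $\beta=1-s(n+1)$, and note that $\beta\ge1-2sk\ge1-\delta/4$. Since $\mathbb E_x|y|=b|x|$, Equation (7) gives

$$\beta_j:=\mathbb E_{x^j}H_j\ge1-sn-s=\beta,\qquad\mathbb E_{x^l}H_j=0\quad\text{for }l\ne j.$$

Now let $x$ be none of $x^1,\dots,x^m$, and let $i$ minimize $\ell=|x^i\setminus x|$. The quantity $1-s|y|/b-2s\ell$ is always positive, so (7) gives

$$\sum_j\mathbb E_xH_j\le1-s(|x|+2\ell)=1-s\big(n+|x\setminus x^i|+|x^i\setminus x|\big)\le\beta.$$

Thus the nonnegative functions $G_j=H_j/\beta_j$ satisfy $\sum_j\mathbb E_xG_j\le1$ for all $x$. Moreover, $\mathbb E_{x^l}G_j$ is $1$ if $j=l$ and $0$ otherwise.

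*The kernel.* Let $S=\sum_jG_j$, and put

$$g(y)=(1-S(y))\,p_0+\sum_jG_j(y)v_j.$$

Then (1) holds, and the entries of $g(y)$ sum to one. At most one $G_j(y)$ is nonzero, so (6) gives $S(y)\le(1+\delta/4)/(1-\delta/4)$. This implies $(1-\delta)S(y)\le1$, and therefore

$$g(y)\ge\big(1-(1-\delta)S(y)\big)p_0\ge0.$$

Lemma 1 now gives the program. ■

### 4.3. The Number of Facts

Let $D_I(K)$ be $0$, $D_0(K)$ or $D(K)$ according as $I$ is vacuous, one-sided or interior. Theorem 3 says that an $I$-program specifies $K$ iff $D_I(K)$ is finite. The same quantity measures the cost.

**Theorem 6** *Let $I=[a,b]$ with $a<b$, and let $0<R<C(I)$. There are constants $c=c(I)>0$ and $B=B(I,R)$ such that every finitely generated credal set $K$ with $m\ge2$ vertices and $D_I(K)<\infty$ satisfies*

$$c\,\big(\log m+D_I(K)\big)\;\le\;\kappa_I(K)\;\le\;\max\Big\{\Big\lceil\frac{\log m}R\Big\rceil,\ B\,\big(1+D_I(K)\big)\Big\}.$$

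*In particular, $\kappa_I(K)=\Theta(\log m+D_I(K))$, with constants that depend only on $I$. The upper bound is achieved by acyclic and positive programs.*

**Proof** The lower bound follows from Lemma 2, because $0<D_I(I)<\infty$ when $I$ is not vacuous.

If $I$ is vacuous, then $C(I)=\log2$ and $y=x$ almost surely. Any map from $\{0,1\}^k$ onto the vertices of $K$ satisfies (1). So $\kappa_I(K)=\lceil\log_2m\rceil$.

Otherwise, let $c'=\mu/(4F)$ if $I$ is interior, and $c'=b/32$ if $I=[0,b]$. Pick $R'$ with $R<R'<C(I)$, and take $E$ and $k_0$ from (C1) for $R'$. Enlarge $k_0$ so that all $k\ge k_0$ satisfy

$$2(k+1)\le e^{(R'-R)k},\qquad e^{-Ek/2}\le c'/k.$$

Set

$$k=\big\lceil\max\{k_0,\ (\log m)/R,\ 2D_I(K)/E\}\big\rceil.$$

Then $2(k+1)m\le e^{R'k}$ and $e^{-Ek}\le c'e^{-D_I(K)}/k$. So (C1) supplies the code required by Lemma 4 or Lemma 5. ■

### 4.4. Program Size

The program in Lemma 1 has rules for each of the $2^k$ selections. This is polynomial in $m$ and $|\Omega|$ when $D_I(K)=O(\log m)$, but may be exponential in $D_I(K)$. The exponential cost can be avoided. Here we count each probability value as one symbol.

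**Theorem 7** *Fix $I$. Every $K$ as in Theorem 6 is specified by an acyclic and positive $I$-program with $O(\log m+D_I(K))$ copies and size polynomial in $m$, $|\Omega|$ and $D_I(K)$.*

**Proof** A Boolean circuit in $y$ can be written as a positive acyclic program of proportional size, with one atom for each gate and one for its negation. It therefore suffices to express $g$ as an average of at most $k$ kernels, each of which uses a circuit of polynomial size to select among polynomially many distributions. For vacuous $I$ this is immediate, as $2^k\le2m$.

For one-sided $I$, the value $g(y)$ in Lemma 5 is determined by the following data: the index $j$ with $\chi_j(y)=1$, if there is one; the size $|y|$; and, for $z=0,1$, the number of $t\in x^j$ with $y_t=z$ and $\chi_j(y\setminus\{t\})=1$. These data take at most $(m+1)(k+1)^3$ values, and are computed by inclusion tests and counting.

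For interior $I$, take a code whose error is at most $1/m$ times the bound in Lemma 4. The proof of Theorem 6, with $D(K)+\log m$ in place of $D(K)$, gives one of length $k=O(\log m+D(K))$. Replace its decoder by a deterministic maximum likelihood decoder. This minimizes the sum of the $m$ errors, so Lemma 4 still applies. The likelihood of $x^j$ depends only on how often each of the four pairs $(x^j_t,y_t)$ occurs. So the new decoder has a circuit of size polynomial in $m$ and $k$.

Now $\psi_i$ is the average over $t$ of

$$\psi_i^t(y)=\varphi_i(y)-kf_{x^i_t}(y_t)\varphi_{i,t}(y),$$

and for each $t$ these functions also satisfy (3). Substitute them in (4), keeping the same $r$. The last step in the proof of Lemma 4 shows that the resulting maps $g_1,\dots,g_k$ are kernels, and their average is $g$. The value $g_t(y)$ is determined by $y_t$ and by the two decisions obtained when $y_t$ is set to $0$ and to $1$. It thus takes at most $2m^2$ values. ■

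### 4.5. Annotated Disjunctions

An interval-valued annotated disjunction that admits more than one distribution is a source. So is one whose probabilities are constrained by non-strict linear inequalities. Much of the above carries over to these constructs.

**Corollary 8** *Let $M$ be any source, and let $K$ be finitely generated with $m\ge2$ vertices.*

1. *For $0<R<C(M)$ there is $B=B(M,R)$ such that, whenever $K$ has a common support,*
$$\kappa_M(K)\le\max\{\lceil(\log m)/R\rceil,\ B(1+D(K))\}.$$
2. *Suppose that $M$ has a common support, or has a least support but no common one, or has two members with disjoint supports. Let $D_M(K)$ be $D(K)$, $D_0(K)$ or $0$, respectively. Then an $M$-program specifies $K$ iff $D_M(K)<\infty$. In that case $\kappa_M(K)=\Theta(\log m+D_M(K))$, with constants that depend only on $M$.*

**Proof** For the first item, replace the selection of each copy, with probability $\eta$, by a uniform element of $Y$. This simulates a source with the strictly positive vertices $(1-\eta)W_u+\eta/|Y|$. Its capacity exceeds $R$ when $\eta>0$ is small. Apply Lemma 4 to that source, with $k$ chosen as in Theorem 6.

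For the second item, necessity and the lower bounds follow from Lemma 2. The first item gives the upper bound when $M$ has a common support. In the other two cases, a copy of $M$ simulates a suitable fact, and Theorem 6 applies. If $M$ has a least support but no common one, the probability of falling outside the least support ranges over some $[0,b]$ with $0<b<1$. If two members have disjoint supports, the probability of one of those supports ranges over $[0,1]$. ■

## 5. Worst-Case Complexity

Counting vertices only shows that $\log_2m$ facts are needed. One might hope to approach this bound when the vertices are close together, since the outcome then reveals little about which vertex was selected. We show that this hope fails.

For $m\ge2$ and $D>0$, put $\gamma=(e^D-1)/(e^D+1)$. Let $K_{m,D}$ be the credal set on $\{-1,1\}^m$ generated by

$$v_j(\sigma)=2^{-m}(1+\gamma\sigma_j),\qquad j=1,\dots,m.$$

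It describes $m$ independent coins, of which an unknown one has a given bias and the rest are fair. The $v_j$ are linearly independent, and $D(K_{m,D})=D$.

**Theorem 9** *Let $M$ be a source whose vertices span $\mathbb R^Y$, as is the case for every interval. If an $M$-program with $k$ copies specifies $K_{m,D}$, then there is a $(k,m,2/(1+e^D))$-code for $M$.*

**Proof** Let $g$ be the kernel of the program. The product distributions $W_{x_1}\otimes\dots\otimes W_{x_k}$ span $\mathbb R^{Y^k}$. So each $g(y)$ is a linear combination of the points $\mathbb E_xg$, which lie in $K_{m,D}$. We can therefore write, uniquely, $g(y)=\sum_jG_j(y)v_j$. Comparing total masses gives $\sum_jG_j(y)=1$, and thus

$$g(y)(\sigma)=2^{-m}\Big(1+\gamma\sum_jG_j(y)\sigma_j\Big).$$

This is nonnegative for all $\sigma$. Choosing each $\sigma_j$ opposite in sign to $G_j(y)$ yields $\gamma\sum_j|G_j(y)|\le1$. Hence there is a decoder with $\varphi_j\ge\gamma|G_j|$ for all $j$.

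By (1), there is $x^j$ with $\mathbb E_{x^j}g=v_j$. Linear independence gives $\mathbb E_{x^j}G_j=1$. So $\mathbb E_{x^j}\varphi_j\ge\gamma=1-2/(1+e^D)$. ■

**Corollary 10** *Fix $I=[a,b]$ with $a<b$. Let $D_m$ be a sequence with $\inf_mD_m>0$ and $D_m=o(\log m)$. As $m\to\infty$, the largest value of $\kappa_I(K)$ over finitely generated credal sets with $m$ vertices and $D_I(K)\le D_m$, on arbitrary finite sample spaces, is*

$$(1+o(1))\,\frac{\log m}{C(I)}.$$

**Proof** The upper bound follows from Theorem 6 by letting $R$ approach $C(I)$.

For the lower bound, let $D=\inf_mD_m$, so that $D_I(K_{m,D})\le D_m$. Fix $R>C(I)$ and suppose that $\kappa_I(K_{m,D})\le(\log m)/R$. Add unused copies until there are $k=\lfloor(\log m)/R\rfloor$ of them. Theorem 9 gives a code with $m\ge e^{Rk}$ and error at most $2/(1+e^D)<1$. For large $m$ this contradicts (C2). ■

For $m\ge3$ the lower bound also holds for consistent programs with disjunctions and negative cycles. Under the credal semantics, the probability of a joint selection may be distributed freely among its stable models. If a selection of positive probability had stable models with different outcomes, then $K_{m,D}$ would contain two members that differ at exactly two points. But the difference of two distinct members is a nonzero linear function of $\sigma$, which is nonzero at $2^{m-1}\ge4$ points or more. So the selections determine the outcome, the program has a kernel, and the proof of Theorem 9 applies.

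## 6. Conclusion

We have determined when the vacuous choice in the representation theorem of Mauá and Cozman can be dispensed with. Among acyclic programs with interval-valued facts, it is needed exactly for the credal sets that have no least support. For every interval we found the number of copies that each attainable set requires, up to a constant factor. For bounded likelihood ratios we also found the leading constant of the worst case.

Some questions remain. For interior intervals, Lemma 4 and Theorem 9 match the worst-case specification problem with channel coding for all $m$ and $D$, up to a factor $O(k)$ in the error probability. We do not know whether that factor is necessary. Corollary 8 does not classify the sets specified by a source whose supports intersect pairwise but include no least one; such a source has at least three outcomes. Finally, our counts concern convex hulls. The least number of copies for which the range itself equals $K$, as in Theorem 3, is left open.
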